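\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\bbb}{\mathbf{b}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of the Generalized Neural Tangent Kernel Theorem for Two-layer Neural Networks}
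\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Cao, Gu and Zhang (2020) proved that an infinitely wide two-layer network with a large output scale trains like a kernel method, even under gradient noise and weight decay. The loss decays at a linear rate down to a small floor, and the parameter distribution stays near its initialization in KL-divergence. We give a short proof of this theorem from one change-of-measure estimate and one Lyapunov function. The proof also strengthens the result. The required scale and the KL bound depend on neither the regularization parameter nor, explicitly, the input dimension. The loss floor improves from order $\alpha^{-2}$ to order $\alpha^{-4}$ in the scale $\alpha$.
\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) of \citet{jacot2018} explains why gradient descent can fit a wide neural network although the objective is nonconvex. The usual argument \citep{du2019,chizat2019} shows that the weights barely move. The kernel Gram matrix then remains positive definite, and the loss decays exponentially.

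Gradient noise and weight decay break this argument, because they carry each weight far from its starting point. \citet{chen2020} found that the \emph{distribution} of the weights nevertheless stays near its initial value when the output scale is large, and deduced linear convergence up to a small error. Their proof runs through twenty lemmas. It controls the Gram matrix in a Wasserstein ball by optimal couplings and truncation, and estimates the diffusion term in two different ways. It then bounds the KL-divergence separately before and after a tuned time, and returns to the Wasserstein distance by Talagrand's inequality. The conclusion involves only the loss and the KL-divergence, so one may ask:
\begin{center}
\emph{Can these two quantities be combined into a single decreasing function that proves the theorem?}
\end{center}
We show that they can. Our contributions are the following.
\begin{itemize}
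\item We prove the main theorem of \citet{chen2020}, with its original constants, from two short lemmas. The central observation is that, for a suitable small $\varepsilon$,
\[
\KL(p_t\|p_0)+\min\Big\{L(p_t)/\lambda,\ 3\varepsilon\sqrt{L(p_t)}\Big\}
\]
never increases. Here $p_t$ is the parameter distribution, $L$ is the training loss and $\lambda$ is the regularization parameter. The initial value is at most $3\varepsilon$, which bounds the KL-divergence for all time. Our estimates involve no coupling, truncation or transport inequality.
\item The same argument gives sharper bounds under weaker hypotheses. Our threshold on the output scale contains no dimension factor, no logarithm and no $\lambda$, and the activation needs only two bounded derivatives.
\end{itemize}

\noindent\textbf{Notation.} Bold letters are vectors and matrices, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\lambda_{\min}$ for the least eigenvalue, and $\EE_p$ for expectation under $p$. Distributions are identified with their densities, and $\KL(p\|p')=\EE_p[\log(p/p')]$. A dot denotes a time derivative.

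\section{Related Work}

The closest work is \citet{chen2020}, and we know of no other proof of their theorem. We keep their formulas for the time derivatives of the loss and the KL-divergence, and the first-exit-time argument that is standard in NTK analyses \citep{du2019}. The idea of using both a derivative bound on the KL-divergence and the monotonicity of the energy is also theirs. Our Lyapunov function merges these two bounds before anything is integrated in time. One of its branches is an entropic analogue of the potential of \citet{oymak2019}, who add the residual norm to a multiple of the distance traveled by noiseless gradient descent. Our change-of-measure estimate is a weighted Pinsker inequality of the kind studied by \citet{bolley2005}. We derive it from the variational inequality of \citet{donsker1983}, which \citet{chen2020} use for a different purpose, to bound a Rademacher complexity.

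The mean-field description of training was developed by \citet{mei2018} and \citet{chizat2018}, among others, and \citet{mei2019} related it to the kernel limit. \citet{nitanda2022} and \citet{chizat2022} proved exponential convergence of mean-field Langevin dynamics through log-Sobolev inequalities, at rates that deteriorate as the noise vanishes. \citet{chen2024} obtained Gram matrix and KL estimates for scaled mean-field ResNets. \citet{oberweis2025} analyzed stochastic gradient Langevin dynamics in the lazy regime. Recently, \citet{tsipory2026} controlled the NTK of finite-width deep networks under Langevin dynamics by a R\'enyi change of measure. Like us, they transfer estimates from initialization through a divergence bound. Their divergence bound and width requirement grow with the inverse noise level, whereas the theorem considered here requires a bound that survives as $\lambda\to0$.

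\section{Problem Setting and Preliminaries}

We work in the model of \citet{chen2020}. The training data are $(\xb_i,y_i)\in\RR^d\times\RR$, $i\in[n]$. A neuron has parameters $\wb=(\btheta,u)\in\RR^d\times\RR$, and the operators $\nabla$ and $\Delta$ act on $\wb$. Given a scale $\alpha>0$ and an activation $\tilde h$, a distribution $p$ on $\RR^{d+1}$ defines the network and the training loss
\[
f(p,\xb)=\alpha\,\EE_p\big[u\,\tilde h(\btheta^\top\xb)\big],
\qquad
L(p)=\frac1n\sum_{i=1}^n\big(f(p,\xb_i)-y_i\big)^2 .
\]
Training starts from the standard Gaussian $p_0=N(\mathbf 0,\mathbf I_{d+1})$. For a regularization parameter $\lambda>0$, the energy is
\[
Q(p)=L(p)+\lambda\KL(p\|p_0).
\]

To write the dynamics, define the features, the residual vector $\rb(t)\in\RR^n$ and the potential by
\[
\varphi_i(\wb)=u\,\tilde h(\btheta^\top\xb_i),\qquad
r_i(t)=f(p_t,\xb_i)-y_i,\qquad
V_t=\frac{2\alpha}{n}\sum_{i=1}^n r_i(t)\varphi_i .
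\]
In the limit of infinite width and continuous time, noisy gradient descent with weight decay is described by
\begin{equation}\label{eq:pde}
\partial_t p_t=\nabla\cdot\big[p_t(\nabla V_t+\lambda\wb)\big]+\lambda\Delta p_t .
\end{equation}
This is the PDE of \citet{chen2020} with the $u$ and $\btheta$ drifts collected into one vector. By a \emph{solution} we mean a weakly continuous curve of probability measures that starts at $p_0$, has bounded second moments on bounded time intervals, and satisfies \eqref{eq:pde} in the sense of distributions.

Finally, the NTK Gram matrix at $p$ and the Ornstein--Uhlenbeck operator are
\[
\Hb(p)_{ij}=\EE_p\la\nabla\varphi_i,\nabla\varphi_j\ra,
\qquad
\cA g=\Delta g-\la\wb,\nabla g\ra .
\]

\section{Main Results}

We use three assumptions, on the data, the activation and the kernel.

\begin{assumption}\label{as:data}
For every $i\in[n]$, $\|\xb_i\|_2\le1$ and $|y_i|\le1$.
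\end{assumption}

\begin{assumption}\label{as:act}
The activation $\tilde h$ is twice continuously differentiable, and $|\tilde h|$, $|\tilde h'|$ and $|\tilde h''|$ are bounded by a constant $G$.
\end{assumption}

\begin{assumption}\label{as:gram}
The eigenvalue $\Lambda=\lambda_{\min}(\Hb(p_0))$ is positive. We set $\lambda_0=\sqrt{\Lambda/n}$.
\end{assumption}

Assumptions~\ref{as:data} and~\ref{as:gram} are those of \citet{chen2020}. Assumption~\ref{as:act} is weaker than theirs, which also requires $|\tilde h'''(z)|\le G$ and $|(z\tilde h'(z))'|\le G$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:gram} hold, and let $p_t$ be any solution of \eqref{eq:pde}. Suppose that
\begin{equation}\label{eq:alpha}
\alpha\ge1000\,G^3\lambda_0^{-4},
\end{equation}
and put $\varepsilon=(22\,G\alpha^{-1}\lambda_0^{-2})^2$. Then for every $t\ge0$,
\[
\sqrt{L(p_t)}\le\exp(-\alpha^2\lambda_0^2t)+\lambda\varepsilon,
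\qquad
\KL(p_t\|p_0)\le3\varepsilon .
\]
\end{theorem}

A comparison of constants gives the main theorem of \citet[Section~4.1]{chen2020}.

\begin{corollary}\label{cor:source}
Let Assumptions~\ref{as:data}--\ref{as:gram} hold, and let $p_t$ be a solution of \eqref{eq:pde}. Set
\[
A_1=2G(d+1)+4G\sqrt{d+1},\qquad A_2=16G\sqrt{d+1}+4G,
\]
and take any $R$ with $0<R\le\lambda_0^2/(5G^2)$. If $\alpha\ge8\sqrt{A_2^2+\lambda A_1^2}\,\lambda_0^{-2}R^{-1}$, then for every $t\ge0$,
\begin{align*}
L(p_t)&\le2\exp(-2\alpha^2\lambda_0^2t)+2A_1^2\lambda^2\alpha^{-2}\lambda_0^{-4},\\
\KL(p_t\|p_0)&\le4A_2^2\alpha^{-2}\lambda_0^{-4}+4A_1^2\lambda\alpha^{-2}\lambda_0^{-4}.
\end{align*}
\end{corollary}

The original statement has $R=\min\{\sqrt{d+1},\ \lambda_0^2/\mathrm{poly}(G,\log(1/\lambda_0))\}$ with an unspecified polynomial. Corollary~\ref{cor:source} shows that the polynomial $5G^2$ suffices. It also covers the explicit radius in Appendix~A.1 of \citet{chen2020}, which is at most $\lambda_0^2/(8G^2)$.

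Theorem~\ref{thm:main} has the same convergence rate as the corollary. Its loss floor is $O(G^4\lambda^2\alpha^{-4}\lambda_0^{-8})$, its threshold and KL bound are uniform in $\lambda$, and $d$ enters only through $\lambda_0$. \citet{chen2020} also give a generalization bound for the minimizer of $Q$. That is a separate result which does not involve the dynamics, and we do not revisit it.

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

There are three steps. The two lemmas are proved in Appendix~\ref{app:lemmas}.

\medskip
\noindent\textbf{Step 1: Change of measure near $p_0$.}
We need to control the expectations of $\la\nabla\varphi_i,\nabla\varphi_j\ra$ and $\cA\varphi_i$. Both functions are bounded by a quadratic in the two Gaussian variables $u$ and $\btheta^\top\xb_i$, so one dimension-free estimate handles them together.

\begin{lemma}\label{lem:change}
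Let Assumptions~\ref{as:data} and~\ref{as:act} hold, and let $0<\rho\le1$. If $p$ has a finite second moment and $\KL(p\|p_0)\le\rho^2$, then for all $i,j\in[n]$,
\[
\big|\Hb(p)_{ij}-\Hb(p_0)_{ij}\big|\le11G^2\rho,
\qquad
\big|\EE_p[\cA\varphi_i]\big|\le11G\rho .
\]
\end{lemma}

\noindent\textbf{Step 2: Time derivatives.}
The next lemma is the usual dissipation computation for \eqref{eq:pde}, also found in \citet{chen2020}.

\begin{lemma}\label{lem:deriv}
Let Assumptions~\ref{as:data} and~\ref{as:act} hold, and let $p_t$ solve \eqref{eq:pde}. Then $\rb(t)$ and $\KL(p_t\|p_0)$ are absolutely continuous on every interval $[0,T]$, and $Q(p_t)$ is nonincreasing. For almost every $t$,
\[
\frac{d}{dt}L(p_t)=-\frac{4\alpha^2}{n^2}\rb(t)^\top\Hb(p_t)\rb(t)+\lambda\EE_{p_t}[\cA V_t],
\qquad
\frac{d}{dt}\KL(p_t\|p_0)\le\EE_{p_t}[\cA V_t].
\]
\end{lemma}

\noindent\textbf{Step 3: A Lyapunov function.}
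When the loss is large, its decrease pays for any growth of the KL-divergence. When it is small, the energy controls the KL-divergence. Taking the minimum of the two corresponding potentials selects the right one at each time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\ell(t)=\sqrt{L(p_t)}=\|\rb(t)\|_2/\sqrt n$, $D(t)=\KL(p_t\|p_0)$ and $\kappa=\alpha^2\lambda_0^2$. We have $D(0)=0$, and $\ell(0)\le1$ because $f(p_0,\cdot)=0$. Since $\lambda_0^2\le\Lambda\le\Hb(p_0)_{11}\le2G^2$, condition \eqref{eq:alpha} gives
\begin{equation}\label{eq:rho}
\rho:=2\sqrt\varepsilon=\frac{44G}{\alpha\lambda_0^2}\le\frac{\lambda_0^2}{22G^2}\le\frac1{11}.
\end{equation}

Let $t^*=\inf\{t\ge0:D(t)>4\varepsilon\}$, with $\inf\emptyset=\infty$. For $t<t^*$, Lemma~\ref{lem:change} applies to $p_t$ and yields
\[
\lambda_{\min}(\Hb(p_t))\ge\Lambda-11nG^2\rho\ge\frac\Lambda2,
\qquad
\EE_{p_t}[\cA V_t]\le\frac{2\alpha}{n}\sum_{i=1}^n|r_i|\cdot11G\rho\le22\alpha G\rho\,\ell=2\kappa\varepsilon\ell .
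\]
By Lemma~\ref{lem:deriv}, for almost every $t<t^*$,
\begin{equation}\label{eq:ode}
\dot\ell\le-\kappa(\ell-\lambda\varepsilon),
\qquad
\dot D\le2\kappa\varepsilon\ell .
\end{equation}
For the first inequality we divided $\frac{d}{dt}\ell^2\le-2\kappa\ell^2+2\kappa\lambda\varepsilon\ell$ by $2\ell$. It also holds at any $t>0$ where $\ell$ vanishes and is differentiable, since then $\dot\ell=0$.

Now define
\[
W=D+\min\{\ell^2/\lambda,\ 3\varepsilon\ell\}=\min\{Q(p_t)/\lambda,\ D+3\varepsilon\ell\}.
\]
A minimum of two absolutely continuous functions is absolutely continuous, and almost everywhere its derivative is that of a function attaining the minimum. There are two cases.
\begin{itemize}
\item If $\ell\le3\lambda\varepsilon$, then $W=Q(p_t)/\lambda$, so $\dot W\le0$ by Lemma~\ref{lem:deriv}.
\item If $\ell>3\lambda\varepsilon$, then $W=D+3\varepsilon\ell$, so \eqref{eq:ode} gives
\[
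\dot W\le2\kappa\varepsilon\ell-3\kappa\varepsilon(\ell-\lambda\varepsilon)=-\kappa\varepsilon(\ell-3\lambda\varepsilon)<0 .
\]
\end{itemize}
Hence $D(t)\le W(t)\le W(0)\le3\varepsilon$ for all $t<t^*$. As $D$ is continuous, it cannot reach $4\varepsilon$ at a finite $t^*$. Thus $t^*=\infty$, which proves the KL bound. By \eqref{eq:ode}, the function $e^{\kappa t}(\ell(t)-\lambda\varepsilon)$ is then nonincreasing on $[0,\infty)$. Its initial value is at most $1$, which proves the loss bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:source}}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Since $d\ge1$, we have $A_1\ge G$ and $A_2\ge26G$. Therefore
\[
\alpha\ge8\cdot26G\cdot5G^2\lambda_0^{-4}=1040\,G^3\lambda_0^{-4},
\]
and Theorem~\ref{thm:main} applies. The KL bound follows from $3\varepsilon=3(22G)^2\alpha^{-2}\lambda_0^{-4}\le4A_2^2\alpha^{-2}\lambda_0^{-4}$. By \eqref{eq:rho} we have $\varepsilon\le22^{-2}$, so
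\[
\varepsilon^2\le22^{-2}\varepsilon=G^2\alpha^{-2}\lambda_0^{-4}\le A_1^2\alpha^{-2}\lambda_0^{-4}.
\]
Substituting this into $L(p_t)\le2\exp(-2\alpha^2\lambda_0^2t)+2\lambda^2\varepsilon^2$ gives the loss bound.
\end{proof}

\section{Conclusion}

The kernel-like behavior of noisy gradient descent with weight decay follows from two scalar differential inequalities and the monotonicity of the energy. One change of measure supplies the coefficients of both inequalities, and one Lyapunov function keeps the distribution in the region where they hold. This recovers the theorem of \citet{chen2020}, with a smaller loss floor and a threshold on the scale that does not depend on the noise level.

\appendix

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:change}}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Fix $i$ and put $z=\btheta^\top\xb_i$. We first show that, for measurable $g$,
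\begin{equation}\label{eq:pinsker}
|g|\le2+u^2+z^2/2
\quad\Longrightarrow\quad
\big|\EE_p[g]-\EE_{p_0}[g]\big|\le11\rho .
\end{equation}
The Donsker--Varadhan inequality states that $\EE_p[F]\le\KL(p\|p_0)+\log\EE_{p_0}[e^F]$ for every $p$-integrable $F$. Apply it to $F=\rho\psi$ with $\psi=\pm g/4$. Since $\rho\le1$, the exponential series gives $e^{\rho\psi}-1\le\rho\psi+\rho^2(e^{|\psi|}-1)$. Together with $\log a\le a-1$, this yields
\[
\rho\,\EE_p[\psi]\le\rho^2+\EE_{p_0}[e^{\rho\psi}-1]\le\rho\,\EE_{p_0}[\psi]+\rho^2\,\EE_{p_0}[e^{|\psi|}].
\]
Under $p_0$, the variables $u$ and $z$ are independent centered Gaussians of variance at most $1$. Hence
\[
\EE_{p_0}[e^{|\psi|}]\le e^{1/2}\,\EE_{p_0}[e^{u^2/4}]\,\EE_{p_0}[e^{z^2/8}]\le\sqrt{e\cdot2\cdot4/3}<11/4,
\]
and \eqref{eq:pinsker} follows.

The first claim is \eqref{eq:pinsker} for $g=\la\nabla\varphi_i,\nabla\varphi_j\ra/G^2$, which satisfies $|g|\le1+u^2$. For the second claim, compute
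\[
\cA\varphi_i=u\big[\|\xb_i\|_2^2\,\tilde h''(z)-z\tilde h'(z)-\tilde h(z)\big].
\]
This is odd in $u$, so $\EE_{p_0}[\cA\varphi_i]=0$. Moreover $|\cA\varphi_i|/G\le2|u|+|uz|\le2+u^2+z^2/2$, so \eqref{eq:pinsker} applies to $g=\cA\varphi_i/G$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:deriv}}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
Let $\sbb_t=\nabla\log(p_t/p_0)=\nabla p_t/p_t+\wb$ and $\vb_t=-(\nabla V_t+\lambda\sbb_t)$. Then \eqref{eq:pde} reads $\partial_tp_t+\nabla\cdot(p_t\vb_t)=0$, and integration by parts gives
\begin{equation}\label{eq:rules}
\begin{gathered}
\frac{d}{dt}\EE_{p_t}[\varphi_i]=\EE_{p_t}\la\nabla\varphi_i,\vb_t\ra,
\qquad
\frac{d}{dt}\KL(p_t\|p_0)=\EE_{p_t}\la\sbb_t,\vb_t\ra,\\
\EE_{p_t}\la\sbb_t,\nabla\varphi_i\ra=-\EE_{p_t}[\cA\varphi_i].
\end{gathered}
\end{equation}
Appendix~\ref{app:reg} verifies that these identities hold for almost every $t$, and that the differentiated functions are absolutely continuous. Since $V_t=\frac{2\alpha}{n}\sum_ir_i\varphi_i$, we obtain
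\begin{align*}
\frac{d}{dt}L(p_t)&=\EE_{p_t}\la\nabla V_t,\vb_t\ra=-\EE_{p_t}\|\nabla V_t\|_2^2+\lambda\EE_{p_t}[\cA V_t],\\
\frac{d}{dt}\KL(p_t\|p_0)&=\EE_{p_t}[\cA V_t]-\lambda\EE_{p_t}\|\sbb_t\|_2^2\le\EE_{p_t}[\cA V_t],\\
\frac{d}{dt}Q(p_t)&=\EE_{p_t}\la\nabla V_t+\lambda\sbb_t,\vb_t\ra=-\EE_{p_t}\|\vb_t\|_2^2\le0 .
\end{align*}
Finally, $\EE_{p_t}\|\nabla V_t\|_2^2=4\alpha^2n^{-2}\,\rb(t)^\top\Hb(p_t)\rb(t)$ by the definition of $\Hb$.
\end{proof}

\section{Justification of the Identities in Appendix~\ref{app:lemmas}}\label{app:reg}

For smooth, rapidly decaying densities, \eqref{eq:rules} is ordinary calculus, and \citet{chen2020} use these identities without discussing regularity. We check them here for every solution. We rely on two general facts about evolution equations, neither of which contributes a quantitative estimate. In both, $(p_t)_{t\in[0,T]}$ is a weakly continuous curve of probability measures with bounded second moments, $p_0$ is the standard Gaussian, and equations hold in the sense of distributions.

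\begin{fact}[{\citealp[Theorem~2.1]{bogachev2006}}]\label{fact:fisher}
Suppose that $\partial_tp_t=\lambda\Delta p_t-\nabla\cdot(p_t\bbb_t)$, where $\lambda>0$ and $\int_0^T\EE_{p_t}\|\bbb_t\|_2^2\,dt<\infty$. Then $p_t$ has a density in $W^{1,1}_{\mathrm{loc}}$ for almost every $t$, and $\int_0^\tau\EE_{p_t}\|\nabla p_t/p_t\|_2^2\,dt<\infty$ for every $\tau<T$.
\end{fact}

The second fact is the chain rule for relative entropy; see \citet[Corollary~2.4.10, Theorems~8.3.1 and~10.4.9, and Proposition~10.3.18]{ambrosio2008}.

\begin{fact}\label{fact:chain}
Suppose that $\partial_tp_t+\nabla\cdot(p_t\vb_t)=0$ and that $p_t\in W^{1,1}_{\mathrm{loc}}$ for almost every $t$. Put $\sbb_t=\nabla p_t/p_t+\wb$, and suppose that $\int_0^T\EE_{p_t}[\|\vb_t\|_2^2+\|\sbb_t\|_2^2]\,dt<\infty$. Then $\KL(p_t\|p_0)$ is absolutely continuous on $[0,T]$, with derivative $\EE_{p_t}\la\sbb_t,\vb_t\ra$ almost everywhere.
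\end{fact}

\begin{proof}[Proof of \eqref{eq:rules}]
On a bounded time interval the residuals are bounded. Thus $|\varphi_i|$, $\|\nabla\varphi_i\|_2$, $|\Delta\varphi_i|$ and the norm of the drift $\bbb_t=-(\nabla V_t+\lambda\wb)$ are all $O(1+\|\wb\|_2)$. By Fact~\ref{fact:fisher}, $\sbb_t$ and $\vb_t$ belong to $L^2(p_t\,dt)$ on every bounded interval. Fact~\ref{fact:chain} now gives the absolute continuity of $\KL(p_t\|p_0)$ and the second identity.

For the other two, let $g_N(\wb)=\chi(\wb/N)\varphi_i(\wb)$, where $\chi$ is smooth, compactly supported and equal to $1$ near the origin. Since $g_N\in C_c^2$, the continuity equation and the definition of the weak gradient give
\[
\EE_{p_t}[g_N]-\EE_{p_0}[g_N]=\int_0^t\EE_{p_\tau}\la\nabla g_N,\vb_\tau\ra\,d\tau,
\qquad
\EE_{p_t}\la\sbb_t,\nabla g_N\ra=-\EE_{p_t}[\cA g_N],
\]
for every $t$ and almost every $t$, respectively. The quantities $|g_N|$, $\|\nabla g_N\|_2$ and $|\Delta g_N|$ are $O(1+\|\wb\|_2)$ uniformly in $N\ge1$. As $\wb$, $\sbb_t$ and $\vb_t$ are square integrable, dominated convergence lets us replace $g_N$ by $\varphi_i$. This gives the first and third identities and the absolute continuity of $\rb$.
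\end{proof}

\end{document}
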